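\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\lca}{\operatorname{lca}}
\newcommand{\stem}{\operatorname{stem}}
\newcommand{\Tin}{T^{\mathrm{in}}}

\title{Distance Sensitivity Oracles on the PRAM\\ in $\tilde{O}(mn)$ Work and Polylogarithmic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A distance sensitivity oracle (DSO) for a graph with $n$ vertices and $m$ edges is a data structure that, given vertices $x,y$ and one failed edge, returns the distance from $x$ to $y$ in the remaining graph. For directed graphs with non-negative integer weights, Manoharan and Ramachandran~\cite{MR25} gave a randomized PRAM algorithm that builds a DSO with constant query time in $\tilde{O}(mn)$ work and $n^{1/2+o(1)}$ parallel time. They asked whether the time can be lowered to $\tilde{O}(n^{1/3})$, or further, with the same work.

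We give a deterministic CREW PRAM algorithm with $\tilde{O}(mn)$ work and $O(\log^5 n)$ parallel time. It applies to directed graphs with real weights and no negative cycle, when weights can be added, subtracted and compared at unit cost. The oracle has size $O(n^2\log n)$, and one processor answers a query about a single failed edge or vertex exactly in $O(1)$ time. Within the same bounds we compute the second simple shortest path distance for all pairs of vertices, for which the previous $\tilde{O}(mn)$-work algorithm took $\tilde{O}(n)$ parallel time.
\end{abstract}

\section{Introduction}

When a link in a network fails, the distances between its nodes may change, and we would like to know the new distances without recomputing them. Let $G=(V,E)$ be a directed weighted graph with $n$ vertices and $m$ edges, and let $d(x,y,f)$ be the distance from $x$ to $y$ after the edge $f$ is deleted. A Distance Sensitivity Oracle (DSO) is built from $G$ once, and then returns $d(x,y,f)$ for any given triple $x,y,f$.

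Sequentially, an oracle of size $\tilde{O}(n^2)$ with constant query time can be built in $\tilde{O}(mn)$ time, as shown by Bernstein and Karger~\cite{BK09}. Manoharan and Ramachandran~\cite{MR25} initiated the study of the problem on the PRAM. Their main algorithm matches the sequential work and runs in $n^{1/2+o(1)}$ parallel time, while their algorithm with polylogarithmic time needs $\tilde{O}(n^3)$ work. They left three questions open. Can a DSO be built in $\tilde{O}(mn)$ work and $\tilde{O}(n^{1/3})$ time? Can the time go below $n^{1/3}$ at this work, for both All Pairs Shortest Paths (APSP) and DSO? Can All Pairs Second Simple Shortest Paths (2-APSiSP) be solved in $\tilde{O}(mn)$ work and less than their $\tilde{O}(n)$ time?

Lifshitz~\cite{Lif26} recently answered the APSP half of the second question, with an algorithm that takes $\tilde{O}(mn)$ work and polylogarithmic time. That algorithm depends on the $n$ sources searching the same graph, so that each can use the shortest path trees of the others. The work-efficient DSO algorithm of~\cite{MR25} instead performs $\tilde{O}(n)$ single source shortest path (SSSP) computations, each in a different graph.

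In this paper we answer what remains of all three questions. For directed graphs with real weights and no negative cycle, we build a DSO and solve 2-APSiSP deterministically in $\tilde{O}(mn)$ work and $O(\log^5 n)$ parallel time. To do so, we reduce both problems to one search per source, and we show that these searches can share their results even though each follows its own rules.

\subsection{Preliminaries}
\label{sec:prelim}

\paragraph{The PRAM model.}
We use the CREW PRAM, and we measure an algorithm by its \emph{work} (number of operations) and its \emph{parallel time} (span). A word holds a weight or an $O(\log n)$-bit integer. Weights are only added, subtracted and compared, at unit cost. Logarithms are to base 2, and $\tilde{O}$ suppresses factors polylogarithmic in $n$.

We use the following standard tools~\cite{Cole88,TV85,JaJa92} on inputs of size $N=n^{O(1)}$. Prefix sums take $O(N)$ work and $O(\log n)$ time, and sorting takes $O(N\log n)$ work and $O(\log n)$ time. Within the bounds for sorting, Euler tours and pointer jumping give the depths, preorder numbers and subtree sizes of a rooted tree, and the $2^i$-th ancestors of all nodes. They also give the sum or minimum of given node values along each such jump. After this, one processor can test ancestry in $O(1)$ time. In $O(\log n)$ time it can find a lowest common ancestor, an ancestor at a given depth, or the sum or minimum on the path between a node and an ancestor. Every node counts as its own ancestor.

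For each non-leaf node, we call the edge to one child with a largest subtree \emph{heavy}, and the edges to its other children \emph{light}~\cite{ST83}. A downward path has at most $\log N$ light edges. The \emph{heavy path from} a node follows heavy edges from that node to a leaf. Within the bounds for sorting, we can store each maximal heavy path in an array.

\paragraph{Graphs and canonical paths.}
Throughout, $G$ is a directed graph with real edge weights $w$ and no negative cycle. It has no loops, parallel edges or isolated vertices, so $n/2\le m<n^2$. We write $d(x,y)$ for the distance from $x$ to $y$, which is $\infty$ if there is no path. Concatenation of walks is written by juxtaposition, and $P[a,b]$ is the part of a simple path $P$ from $a$ to $b$.

We break ties as follows. Number the edges. The \emph{length} $\ell(W)$ of a walk $W$ is the pair (weight of $W$, number of edges of $W$). Lengths are added and subtracted by component and compared lexicographically. For walks with the same start and the same end, write $W\prec W'$ if $\ell(W)<\ell(W')$, or if the lengths are equal and $W$ has the smaller edge at the first position where they differ. This is a total order, and
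\[
W\prec W' \quad\Longrightarrow\quad AWB\prec AW'B .
\]
Deleting a cycle from a walk decreases its length. So if $y$ is reachable from $x$, there is a least walk from $x$ to $y$, and it is simple. We call it the \emph{canonical path} $\pi(x,y)$ and denote its length by $\ell(x,y)$. We define $\pi_f(x,y)$ in the same way in the graph $G-f$. The following properties are immediate from the displayed implication and the definitions.

\begin{enumerate}[label=(P\arabic*)]
\item\label{p:sub} Every subpath of a canonical path is canonical. Likewise, a subpath of $\pi_f(x,y)$ from $a$ to $b$ equals $\pi_f(a,b)$.
\item\label{p:avoid} If $\pi(x,y)$ exists, then $\pi_f(x,y)=\pi(x,y)$ if and only if $f\notin\pi(x,y)$.
\item\label{p:ends} If $f=(a,b)$ lies on $\pi(x,y)$, then $\pi(x,y)=\pi(x,a)\,f\,\pi(b,y)$. Hence canonical paths through $f$ with the same start have the same first edge, and those with the same end have the same last edge.
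\end{enumerate}

By~\ref{p:sub}, the canonical paths out of $x$ form a tree $T_x$, and those into $y$ form a tree $\Tin_y$. We write $\lca_x$ for the lowest common ancestor in $T_x$. We obtain these trees from the following result.

\begin{theorem}[{Lifshitz~\cite[Theorem 1.1 and the paragraph after it]{Lif26}}]
\label{thm:apsp}
For a directed graph with real weights and no negative cycle, a deterministic CREW PRAM algorithm computes all distances, and the minimum number of edges on a shortest path for each reachable pair, in $O(mn\log^3 n)$ work and $O(\log^3 n)$ time.
\end{theorem}

Theorem~\ref{thm:apsp} gives all values $\ell(x,y)$. For $x\neq y$, the first edge of $\pi(x,y)$ is the smallest edge $e=(x,z)$ with $\ell(e)+\ell(z,y)=\ell(x,y)$. These edges form the trees $\Tin_y$. The ancestor of $x$ at depth one in $\Tin_y$ is the parent of $y$ in $T_x$. Thus we can build all trees $T_x$ and $\Tin_y$, and preprocess them as above, within the bounds of Theorem~\ref{thm:apsp}.

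\subsection{Roadmap}
Section~\ref{sec:results} states the main theorem and outlines its proof. Section~\ref{sec:frame} develops the structural framework, which reduces DSO to finding at most one path, called a detour, for each pair of vertices. Section~\ref{sec:detours} finds all detours in parallel, and Section~\ref{sec:oracle} turns them into an oracle. Section~\ref{sec:apsisp} treats 2-APSiSP.

\subsection{Prior Work}

Demetrescu, Thorup, Chowdhury and Ramachandran~\cite{DTCR08} gave a DSO of size $O(n^2\log n)$ with constant query time. Bernstein and Karger~\cite{BK09} lowered the sequential preprocessing time to $\tilde{O}(mn)$, and Duan and Zhang~\cite{DZ17} lowered the size to $O(n^2)$. The only PRAM constructions we know of are those of~\cite{MR25}, which build on~\cite{BK09,WY13,Ren22}. A sequential $\tilde{O}(mn)$-time algorithm for 2-APSiSP is due to Agarwal and Ramachandran~\cite{AR16}.

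The $n^{1/2+o(1)}$ bound of~\cite{MR25} comes from the SSSP algorithm of Cao and Fineman~\cite{CF23}. Recent work lowers the parallel time of directed SSSP on non-sparse graphs~\cite{ABPS26} and improves the tradeoffs for real weights~\cite{HLLZ26}, but does not reach polylogarithmic time with near-linear work. For APSP, Karczmarz and Sankowski~\cite{KS21} obtained $\tilde{O}(mn+(n/h)^3)$ work in $\tilde{O}(h)$ time for $1\le h\le n$, and Theorem~\ref{thm:apsp} removed the second term. Sequential APSP can now be solved in truly subcubic time~\cite{AV26}. By \emph{work-efficient} we therefore mean only that the work matches the $\tilde{O}(mn)$ bound of~\cite{BK09}, and we do not claim that this bound is optimal.

\section{Summary of Results}
\label{sec:results}

Our main result is the following. Table~\ref{tab:results} compares it with the algorithms of~\cite{MR25}.

\begin{restatable}{theorem}{thmmain}
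\label{thm:main}
Let $G$ be a directed graph with real weights and no negative cycle. A deterministic CREW PRAM algorithm builds a DSO for $G$ in $O(mn\log^3 n+n^2\log^4 n)=\tilde{O}(mn)$ work and $O(\log^5 n)$ parallel time. The oracle occupies $O(n^2\log n)$ words. Given two vertices and one failed edge or vertex, it returns the exact distance in $O(1)$ time on one processor.
\end{restatable}

\begin{table}[t]
\centering
\caption{PRAM constructions of directed DSOs with $O(1)$ query work. The results of~\cite{MR25} are stated for non-negative integer weights, with integrality needed only by their SSSP subroutines. Theorem~\ref{thm:main} allows real weights with no negative cycle.}
\label{tab:results}
\medskip
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|c|c|}
\hline
\textbf{Algorithm} & \textbf{Work} & \textbf{Parallel time} & \textbf{Size} & \textbf{Deterministic}\\ \hline
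DSO-A \cite{MR25} & $\tilde{O}(mn)$ & $n^{1/2+o(1)}$ & $\tilde{O}(n^2)$ & no\\ \hline
DSO-B \cite{MR25} & $\tilde{O}(n^3)$ & $\tilde{O}(1)$ & $\tilde{O}(n^2)$ & no\\ \hline
DSO-C \cite{MR25}, $1\le h\le n$ & $\tilde{O}(mnh+n^3/h)$ & $\tilde{O}(h)$ & $\tilde{O}(n^2)$ & no\\ \hline
Theorem~\ref{thm:main} & $\tilde{O}(mn)$ & $O(\log^5 n)$ & $O(n^2\log n)$ & yes\\ \hline
\end{tabular}
\end{table}

Substituting Theorem~\ref{thm:apsp} into the algorithms of~\cite{MR25} does not give this result. It would speed up DSO-C, but that algorithm would still solve APSP in $\tilde{O}(h)$ sampled graphs and make $\tilde{O}(n^2)$ queries of cost $\tilde{O}(n/h)$. The resulting work bound $mnh+n^3/h$ is at least $n^2\sqrt{m}$ for every $h$.

Our proof has three parts.

\begin{enumerate}
\item \emph{One search per source.} A replacement path leaves the canonical path once and rejoins it once, and we call the part in between a detour. We define a class of walks from a source $x$, called routes, without reference to any failure. The weight of a route to $v$ is an upper bound on $d(x,v,f)$ for every $f$, and each detour from $x$ is the least route to its end vertex. Every replacement distance is then a range minimum over a single $n\times n$ table (Lemma~\ref{lem:formula}).

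\item \emph{Sharing between sources.} Consider the part of a detour from $x$ that follows one of its edges outside $T_x$. We show that it is a canonical path, possibly followed by a detour from another source $p$. We can identify $p$ without knowing the failed edge. Moreover, once the path has left $T_p$, its edges lie in $T_p$ exactly when they lie in $T_x$ (Lemma~\ref{lem:share}). So the search from $x$ can copy from the search from $p$.

\item \emph{Parallel search.} We double the number of non-tree edges in the known detours in each phase. Every known route forecasts its own continuation by reading a heavy path from another source. Along a detour these forecasts fail only $O(\log n)$ times per phase, and all forecasts for one source can be followed together in $\tilde{O}(n)$ work (Section~\ref{sec:detours}).
\end{enumerate}

Several ingredients come from earlier work. The decomposition of a replacement path around a detour is standard. The rule that defines routes is a one-sided variant of the labeling rule of Suurballe and Tarjan~\cite{ST84} for shortest pairs of disjoint paths. We describe a walk by its non-tree edges, or sidetracks, as Eppstein~\cite{Epp98} does. Doubling with trees shared by all sources, while discarding any candidate that loses at an intermediate vertex, is the scheme of Lifshitz~\cite{Lif26}. The work bound there uses the fact that a vertex has no more children in a shared tree than it has out-edges in $G$. This fails for our trees of routes, so we search them differently. The final layout of the oracle follows~\cite{DTCR08}.

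\section{Framework: Detours and Routes}
\label{sec:frame}

This section contains the structural facts behind our algorithm. They do not depend on the model of computation.

\subsection{Detours}

\begin{definition}
For $x\ne y$, the path $\pi_f(x,y)$ is a \emph{detour from $x$ around $f$} if its first edge differs from the first edge of $\pi(x,y)$ and its last edge differs from the last edge of $\pi(x,y)$. A \emph{detour from $x$} is either such a path, for some $y$ and $f$, or the empty walk at $x$.
\end{definition}

\begin{lemma}
\label{lem:decomp}
Let $f=(a,b)$ lie on $\pi(x,y)$, and suppose that $\pi_f(x,y)$ exists. Then $\pi_f(x,y)=\pi(x,p)\,D\,\pi(q,y)$, where $p$ is on $\pi(x,a)$, $q$ is on $\pi(b,y)$, and $D$ is a detour from $p$ to $q$ around $f$.
\end{lemma}
\begin{proof}
Let $\pi(x,p)$ be the longest common prefix of $\pi(x,y)$ and $\pi_f(x,y)$, and let $\pi(q,y)$ be their longest common suffix. Neither contains $f$, so $p$ and $q$ lie where claimed. The prefix and suffix are therefore vertex-disjoint, and they leave a nonempty part $D$ of $\pi_f(x,y)$ between them. By~\ref{p:sub}, $D=\pi_f(p,q)$, and $\pi(p,q)$ is the corresponding part of $\pi(x,y)$. By maximality, these two paths differ in their first edges and in their last edges.
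\end{proof}

\subsection{Routes}

A \emph{sidetrack of $x$} is an edge $e=(t,v)$ that is not in $T_x$ and whose tail $t$ is reachable from $x$. Its \emph{stem}, denoted $\stem_x(e)$, is the path in $T_x$ from $\lca_x(t,v)$ down to $t$, including both ends. The stem shares no edge with $\pi(x,v)$.

\begin{definition}
The \emph{routes from $x$} are the walks obtained by the following rules. The empty walk at $x$ is a route. If a route $W$ ends at $q$, and $e=(t,v)$ is a sidetrack of $x$ with $q$ on $\stem_x(e)$, then
\[
W\circ e \;=\; W\,\pi(q,t)\,e
\]
is a route, and $W$ is its \emph{parent}.
\end{definition}

Here $\pi(q,t)$ is a path of $T_x$. So a route and its sequence of sidetracks determine each other. The routes from $x$ form a rooted tree, possibly infinite, in which the \emph{depth} of a route is its number of sidetracks. A route need not be simple, and it may use the failed edge. Even so, it is never better than the replacement path.

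\begin{lemma}
\label{lem:safe}
If $W$ is a route from $x$ to $v$, then for every edge $f$ the path $\pi_f(x,v)$ exists and $\pi_f(x,v)\preceq W$.
\end{lemma}
\begin{proof}
We use induction on the depth. The claim is clear for the empty route. Let $W=W'\circ e$, where $W'$ ends at $q$ and $e=(t,v)$. If $f\notin\pi(x,v)$, then $\pi_f(x,v)=\pi(x,v)\preceq W$. Otherwise $f$ is a tree edge that is not on $\stem_x(e)$, so $\pi(q,t)\,e$ avoids $f$. By induction $\pi_f(x,q)$ exists and $\pi_f(x,q)\preceq W'$. The walk $\pi_f(x,q)\,\pi(q,t)\,e$ therefore avoids $f$ and is $\preceq W$.
\end{proof}

\begin{lemma}
\label{lem:route}
Every detour from $x$ is a route from $x$, and it is the least route from $x$ to its end vertex. All its ancestors are detours.
\end{lemma}
\begin{proof}
This is clear for the empty walk. Let $D=\pi_f(x,y)$ be a detour around $f$ with first edge $g$. By~\ref{p:avoid}, $f\in\pi(x,y)$. Let $e_1,\dots,e_L$ be the sidetracks of $x$ on $D$, in order, where $e_i=(t_i,v_i)$, and put $v_0=x$. The last edge of $D$ is a sidetrack, so $v_L=y$.

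For $i\ge1$, the path $D[x,v_i]=\pi_f(x,v_i)$ ends with a sidetrack. So it is not canonical, and $f\in\pi(x,v_i)$. By~\ref{p:ends}, $\pi(x,v_i)$ has the same first edge as $\pi(x,y)$, and this edge is not $g$. Hence $D[x,v_i]$ is a detour.

To show that $D$ is a route, we check that $v_{i-1}$ is on $\stem_x(e_i)$ for each $i\geq 1$. The path $D[v_{i-1},t_i]$ consists of tree edges, so $v_{i-1}$ is an ancestor of $t_i$ in $T_x$.
\begin{itemize}
\item Let $i=1$. The path $\pi(x,t_1)=D[x,t_1]$ is empty or starts with $g$, while $\pi(x,v_1)$ does not start with $g$. So $\lca_x(t_1,v_1)=x$.
\item Let $i>1$, and suppose that $v_{i-1}$ is not on the stem. Then it is an ancestor of $\lca_x(t_i,v_i)$, and hence of $v_i$. Since $f\in\pi(x,v_{i-1})$, the tree path $\pi(v_{i-1},v_i)$ avoids $f$. By~\ref{p:sub} and~\ref{p:avoid}, this tree path equals $D[v_{i-1},v_i]$. This is impossible, because $e_i\notin T_x$.
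\end{itemize}
Thus $D$ is a route whose ancestors are the detours $D[x,v_i]$. By Lemma~\ref{lem:safe}, $D=\pi_f(x,y)\preceq W$ for every route $W$ from $x$ to $y$.
\end{proof}

These lemmas let us work with any collection of routes that includes the detours. We never have to decide which of its members are detours.

\begin{definition}
\label{def:excess}
Suppose that for each vertex $p$ we have a set $R_p$ of routes from $p$ that contains every detour from $p$ and has at most one route per end vertex. The corresponding \emph{excess table} has entries $\Delta(p,q)=w(W)-d(p,q)$ if $q\neq p$ and some $W\in R_p$ ends at $q$, and $\Delta(p,q)=\infty$ otherwise.
\end{definition}

\begin{lemma}
\label{lem:formula}
Let $\Delta$ be an excess table, and let $f=(a,b)$ lie on $\pi(x,y)$. Then
\[
d(x,y,f)\;=\;d(x,y)+\min\{\Delta(p,q) : p\text{ on }\pi(x,a),\ q\text{ on }\pi(b,y)\}.
\]
\end{lemma}
\begin{proof}
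Take any such $p$ and $q$. The paths $\pi(x,p)$ and $\pi(q,y)$ avoid $f$, and Lemma~\ref{lem:safe} gives $d(p,q,f)\le d(p,q)+\Delta(p,q)$. Hence
\[
d(x,y,f)\le d(x,p)+d(p,q)+\Delta(p,q)+d(q,y)=d(x,y)+\Delta(p,q).
\]
This proves the lemma when $d(x,y,f)=\infty$. Otherwise, the pair $p,q$ of Lemma~\ref{lem:decomp} gives equality, because its detour belongs to $R_p$.
\end{proof}

\subsection{Sharing detours between sources}

The next lemma relates the detours of different sources. Note that the index $j$ and the vertex $p$ in its statement are defined without using $f$.

\begin{lemma}
\label{lem:share}
Let $D$ be a detour from $x$ around $f$, with sidetracks $e_i=(t_i,v_i)$ for $1\le i\le L$. Let $1\le k<L$ and $u=v_k$, and suppose that $D[u,v_L]$ is not canonical.
\begin{enumerate}[label=\Alph*.]
\item The first edge of $D[u,v_L]$ that is not in $T_u$ is $e_j$ for some $j>k$.
\item The vertex $p=\lca_u(t_j,v_j)$ lies on $D[u,t_j]$, and $D[p,v_L]$ is a detour from $p$. The sidetracks of $p$ on this detour are exactly $e_j,\dots,e_L$.
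\end{enumerate}
\end{lemma}
\begin{proof}
We first observe the following.
\begin{quote}
$(*)$ If a subpath $D[c,z]$ is not canonical, then its last edge is in $T_c$ if and only if it is in $T_x$.
\end{quote}
Indeed, $D[x,z]$ is not canonical either, by~\ref{p:sub}. By~\ref{p:sub} and~\ref{p:avoid}, $f$ lies on both $\pi(c,z)$ and $\pi(x,z)$. By~\ref{p:ends}, the trees $T_c$ and $T_x$ have the same edge into $z$, which proves $(*)$.

\smallskip\noindent
A. A path from $u$ is canonical exactly when all its edges are in $T_u$. So $D[u,v_L]$ has a first edge outside $T_u$. Let $z$ be its head. Applying $(*)$ to $D[u,z]$ shows that this edge is not in $T_x$. It comes after $e_k$, so it is $e_j$ for some $j>k$.

\smallskip\noindent
B. We have $D[u,t_j]=\pi(u,t_j)$, so $p$ lies on this path, and $D[p,v_j]=\pi(p,t_j)\,e_j$. The path $D[u,v_j]$ is not canonical, so $f$ lies on $\pi(u,v_j)=\pi(u,p)\,\pi(p,v_j)$. Since $\pi(u,p)$ is part of $D$, we get $f\in\pi(p,v_j)$.

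The paths $D[p,v_j]$ and $\pi(p,v_j)$ have different first edges. If $p\ne t_j$, this holds because $p$ is the lowest common ancestor of $t_j$ and $v_j$ in $T_u$. If $p=t_j$, it holds because $e_j\notin T_u$.

It follows that $D[p,z]$ is not canonical for any vertex $z$ on $D[v_j,v_L]$. By $(*)$, each edge of $D$ from $e_j$ onward is a sidetrack of $p$ exactly when it is a sidetrack of $x$. The earlier edges of $D[p,v_L]$ form $\pi(p,t_j)$ and lie in $T_p$. So the sidetracks of $p$ on $D[p,v_L]$ are $e_j,\dots,e_L$.

Finally, $D[p,v_L]=\pi_f(p,v_L)$ ends with a sidetrack of $p$. So its last edge differs from that of $\pi(p,v_L)$, and $f\in\pi(p,v_L)$. By~\ref{p:ends}, $\pi(p,v_L)$ has the same first edge as $\pi(p,v_j)$, which is not the first edge of $D[p,v_L]$. Hence $D[p,v_L]$ is a detour.
\end{proof}

\section{Work-Efficient PRAM Computation of Detours}
\label{sec:detours}

In this section we prove the following lemma, using Algorithm~\ref{alg:detours}.

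\begin{restatable}{lemma}{lemexcess}
\label{lem:excess}
An excess table can be computed deterministically in $O(mn\log^3 n+n^2\log^4 n)$ work and $O(\log^5 n)$ parallel time.
\end{restatable}

A \emph{trie} for $x$ is a finite nonempty set of routes from $x$ that is closed under taking parents. We store it as a rooted tree in which the edge from $W$ to $W\circ e$ has label $e$, so a route takes $O(1)$ words. A trie is \emph{pruned} if it has at most one route per end vertex. A pruned trie has at most $n$ nodes, and we index them by their end vertices.

The algorithm keeps a pruned trie $R_x$ for each source $x$ and grows it with two procedures. \textsc{Relax} extends the known detours by one sidetrack, like a step of Bellman--Ford. \textsc{Follow} extends each route by many sidetracks, but only along one forecast continuation.

\begin{algorithm}[t]
\caption{Computing an excess table.}
\label{alg:detours}
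\begin{algorithmic}[1]
\Require Directed graph $G$ with real weights and no negative cycle.
\State Compute all lengths $\ell(x,y)$ and all trees $T_x$, with their heavy paths.
\State For every source $x$, compute the stem and the rank of each sidetrack of $x$.
\State For every source $x$, set $R_x\gets\textsc{Relax}(\{\text{empty route}\})$. \label{line:base}
\For{$k=1,2,4,\dots$ while $k<n$} \Comment{Phase $k$}
  \State For every $p$, make a copy $\bar{R}_p$ of $R_p$ and compute its heavy paths.
  \ForAll{$x\in V$ in parallel}
    \For{$2\lceil\log n\rceil+2$ iterations}
      \State $R_x\gets\textsc{Relax}(\textsc{Follow}(R_x))$ \label{line:iter}
    \EndFor
  \EndFor
\EndFor
\State Return the table $\Delta$ given by the sets $R_p$ (Definition~\ref{def:excess}).
\end{algorithmic}
\end{algorithm}

In Sections~\ref{sec:prune}--\ref{sec:follow} we fix a source $x$, and all costs are for this one source.

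\subsection{Pruning a trie}
\label{sec:prune}

We need to compare routes without writing out their edges. Attach each sidetrack of $x$ to its tail in $T_x$ as an edge to a new leaf, and order the children of every node by edge number. The \emph{rank} of a sidetrack is the preorder number of its leaf. The ranks, and the top vertices of all stems, are computed once in $O(m\log n)$ work and $O(\log n)$ time. After this, two ancestry tests decide whether a vertex is on a given stem.

Let $e$ and $e'$ be distinct sidetracks whose tails $t$ and $t'$ are descendants of $q$ in $T_x$. Neither of the walks $\pi(q,t)\,e$ and $\pi(q,t')\,e'$ is a prefix of the other, and their lexicographic order is the order of the ranks of $e$ and $e'$. We order the children of each node in a trie by the ranks of their labels. This gives the following property.

\begin{enumerate}[label=(P\arabic*),start=4]
\item\label{p:pre} Take two routes in a trie, neither an ancestor of the other. The one that is earlier in preorder has the smaller edge at the first position where the two walks differ.
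\end{enumerate}

The procedure $\textsc{Prune}(R)$ marks, for each vertex, the least route of $R$ that ends there. It returns the routes all of whose ancestors are marked.

\begin{lemma}
\label{lem:prune}
If $R$ is a trie with $N=n^{O(1)}$ nodes, then $\textsc{Prune}(R)$ is a pruned trie that contains every detour in $R$. It is computed in $O((N+n)\log n)$ work and $O(\log n)$ time.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:route}, a detour in $R$ and all its ancestors are marked. This includes the empty route, so the output is a pruned trie.

We compute the lengths of all routes as sums along the trie, sort children by rank, and compute preorder numbers. If two distinct routes have equal length, neither is an ancestor of the other. So by~\ref{p:pre}, sorting by end vertex, then length, then preorder number identifies the marked routes. One minimum over the path to the root decides whether a node is kept.
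\end{proof}

\subsection{Extending by one sidetrack}

The procedure $\textsc{Relax}(R)$ takes a pruned trie $R$. If $W\in R$ ends at $q$, it gives the vertex $q$ the key
\[
\bigl(\,\ell(W)-\ell(x,q),\ \text{preorder number of $W$ in $R$}\,\bigr).
\]
All other vertices get an infinite key, and keys are compared lexicographically. For each sidetrack $e$ of $x$, the procedure finds the least key on $\stem_x(e)$. If this key is finite and comes from $W$, it adds $W\circ e$, unless that route is already present. It then prunes the resulting trie.

\begin{lemma}
\label{lem:relax}
$\textsc{Relax}(R)$ contains every detour that is in $R$ or whose parent is in $R$. It is computed in $O(m\log n)$ work and $O(\log n)$ time.
\end{lemma}
\begin{proof}
The procedure makes at most $m$ path minimum queries in $T_x$ and prunes a trie with at most $n+m$ nodes. This gives the cost.

Let $W\circ e$ be a detour, where $W\in R$ ends at $q$ and $e=(t,v)$. By Lemma~\ref{lem:prune}, it suffices to show that $q$ has the least key on $\stem_x(e)$. Suppose that a vertex $q'$ on the stem has a smaller key, coming from $W'$. We show that $W'\circ e\prec W\circ e$, which contradicts Lemma~\ref{lem:route}. We have
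\[
\ell(W\circ e)=\bigl(\ell(W)-\ell(x,q)\bigr)+\ell(x,t)+\ell(e),
\]
and likewise for $W'$ and $q'$. So we are done unless the two keys have the same first component. In that case $W\circ e$ and $W'\circ e$ have the same length, and $W'$ is before $W$ in preorder. In particular $W$ is not an ancestor of $W'$. If $W'$ is not an ancestor of $W$ either, then~\ref{p:pre} gives $W'\circ e\prec W\circ e$.

Otherwise $W=W'Z$, where $Z$ is a walk from $q'$ to $q$ that contains a sidetrack. The equality of the first components says that $\ell(Z)=\ell(x,q)-\ell(x,q')$. Since $Z$ has at least one edge, $q$ is deeper than $q'$ in $T_x$. Both are on the stem, so $\pi(q',q)$ is a path of $T_x$. It differs from $Z$, and hence $\pi(q',q)\prec Z$. Therefore
\[
W'\circ e=W'\,\pi(q',q)\,\pi(q,t)\,e\;\prec\;W'\,Z\,\pi(q,t)\,e=W\circ e. \qedhere
\]
\end{proof}

\subsection{Forecasts}
\label{sec:forecast}

Fix a phase $k$, with its copies $\bar{R}_p$. We give every route $W$ from $x$ a \emph{forecast} $\phi(W)$, which is a sequence of edges. It is a guess at the next sidetracks, and it need not describe a valid extension of $W$.

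\begin{definition}
Let $W$ have sidetracks $e_1,\dots,e_i$, where $e_r=(t_r,v_r)$. If $i<k$, then $\phi(W)$ is empty. Otherwise let $u=v_k$. There are two cases.
\begin{description}
\item[Type 1.] If $e_{k+1},\dots,e_i$ all lie in $T_u$, then $\phi(W)$ lists, in order, the sidetracks of $x$ on the heavy path from $v_i$ in $T_u$.
\item[Type 2.] Otherwise, let $j>k$ be least with $e_j\notin T_u$, and let $p=\lca_u(t_j,v_j)$. Then $\phi(W)$ lists the labels on the heavy path in $\bar{R}_p$ from the route that ends at $v_i$. It is empty if $\bar{R}_p$ has no such route.
\end{description}
\end{definition}

The vertices that follow $u$ on $W$ are reachable from $u$, so both cases are well defined. Within a phase, $\phi(W)$ depends only on $W$, and not on the current trie $R_x$.

We first show that the beginning of a forecast can be read at a cost nearly proportional to the number of terms read. For type 1 this means skipping the edges of $T_x$, which may be far more numerous than the sidetracks.

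\begin{lemma}
\label{lem:list}
A pruned trie $R$ can be preprocessed in $O(n\log n)$ work and $O(\log n)$ time so that the following holds. Given $W\in R$ and $1\le s\le 2n$, we can list the first $s$ terms of $\phi(W)$, or all terms if there are fewer, in $O(s\log n)$ work and $O(\log^2 n)$ time.
\end{lemma}
\begin{proof}
Each node of depth at least $k$ finds its ancestor at depth $k$, and hence $u$. Each node of depth greater than $k$ flags itself if its last sidetrack is not in $T_u$. A path minimum query gives each node its topmost flagged ancestor, if there is one. This determines its type and $e_j$, and a lowest common ancestor query gives $p$. So every node locates its heavy path in a stored array. For type 2, we just copy $s$ entries of that array.

For type 1, a piece of the heavy path from $a$ to $b$ equals $\pi(a,b)$, and its vertices are reachable from $x$. It has no sidetrack of $x$ if and only if $a$ is an ancestor of $b$ in $T_x$, which we can test in $O(1)$ time.

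We keep an ordered list of at most $s$ edge-disjoint pieces, each containing a sidetrack. Initially the list holds the whole heavy path, or nothing if that path has no sidetrack. In one round we halve every piece with more than one edge, discard the pieces with no sidetrack, and keep the first $s$ that remain. The first $s$ sidetracks lie in the first $s$ pieces that contain a sidetrack, so they are never lost. After $\lceil\log n\rceil$ rounds all pieces are single edges. Using prefix sums, a round takes $O(s)$ work and $O(\log n)$ time.
\end{proof}

Next we show that forecasts are usually right along a detour. Let $D$ be a detour from $x$ with sidetracks $e_1,\dots,e_L$, and let $D_i$ be its ancestor of depth $i$. An index $i$ with $k\le i<L$ is a \emph{miss} of $D$ if $\phi(D_i)$ is not equal to $e_{i+1}$ followed by $\phi(D_{i+1})$.

\begin{lemma}
\label{lem:miss}
Suppose that each $\bar{R}_p$ contains all detours from $p$ of depth at most $k$. Then a detour $D$ from $x$ of depth $L$, where $k<L\le 2k$, has at most $2\log n+1$ misses.
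\end{lemma}
\begin{proof}
Write $e_i=(t_i,v_i)$ and $u=v_k$. If $D[u,v_L]$ is canonical, put $j=L+1$. Otherwise take $j$ and $p$ from Lemma~\ref{lem:share}. In both cases $D_i$ has type 1 for $k\le i<j$. For $j\le i\le L$ it has type 2, with this same $j$ and $p$.

Let $k\le i\le j-2$. Then $D[v_i,v_{i+1}]$ is a downward path in $T_u$, and its only sidetrack of $x$ is $e_{i+1}$. If all its edges are heavy, then the heavy path from $v_i$ consists of $D[v_i,v_{i+1}]$ followed by the heavy path from $v_{i+1}$, so $i$ is not a miss. These subpaths are edge-disjoint parts of one downward path in $T_u$. So at most $\log n$ of these indices are misses.

Let $j\le i<L$. By Lemma~\ref{lem:share}, $D[p,v_L]$ is a detour from $p$ with sidetracks $e_j,\dots,e_L$. Its depth is $L-j+1\le k$, so it is in $\bar{R}_p$, along with its ancestors $D[p,v_j],\dots,D[p,v_L]$. Since $\bar{R}_p$ is pruned, $D[p,v_i]$ is its only route ending at $v_i$, and likewise for $v_{i+1}$. The trie edge from $D[p,v_i]$ to $D[p,v_{i+1}]$ has label $e_{i+1}$. If this edge is heavy, then $i$ is not a miss. These edges form a downward path in a tree with at most $n$ nodes, so at most $\log n$ of these indices are misses.

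The only remaining index is $j-1$.
\end{proof}

\subsection{Following all forecasts}
\label{sec:follow}

Reading the forecasts of all $n$ routes in full could take $\Theta(n^2)$ work. Algorithm~\ref{alg:follow} instead reads them in stages of doubling length, and continues with a forecast only while all the routes it has produced survive pruning.

For $W\in R$, let $g_1,g_2,\dots$ be the terms of $\phi(W)$. The \emph{$s$-chain} of $W$ consists of the routes
\[
W\circ g_1,\quad W\circ g_1\circ g_2,\quad\dots,\quad W\circ g_1\circ\dots\circ g_r ,
\]
where $r\le s$ is as large as possible such that all of them are defined. A term is valid if it is a sidetrack of $x$ whose stem contains the head of the previous term (for $g_1$, the end of $W$). All terms can be tested in parallel, so the $s$-chain is computed within the bounds of Lemma~\ref{lem:list}.

\begin{algorithm}[t]
\caption{$\textsc{Follow}(R)$, for a source $x$ in phase $k$.}
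\label{alg:follow}
\begin{algorithmic}[1]
\Require Pruned trie $R$ for $x$.
\State Set $C(W)\gets\emptyset$ for all $W\in R$.
\State Make $W\in R$ active if its $1$-chain contains a route that is not in $R$.
\For{$i=0,1,\dots,\lceil\log n\rceil$} \Comment{Stage $i$; $R$ is not modified}
  \State For every active $W$ in parallel, set $C(W)$ to the $2^i$-chain of $W$.
  \State $S\gets\textsc{Prune}\bigl(R\cup\bigcup_{W\text{ active}}C(W)\bigr)$
  \State Deactivate each active $W$ unless $|C(W)|=2^i$ and $C(W)\subseteq S$.
\EndFor
\State Return $\textsc{Prune}\bigl(R\cup\bigcup_{W\in R}C(W)\bigr)$. \Comment{Inactive routes keep their last chains}
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:follow}
$\textsc{Follow}(R)$ takes $O(n\log^2 n)$ work and $O(\log^3 n)$ time, and its output contains every detour in $R$. Moreover, let $D$ be a detour from $x$, and let $W$ be its deepest ancestor in $R$. If the sidetracks of $D$ after $W$ form a prefix of $\phi(W)$, then the output contains $D$.
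\end{lemma}
\begin{proof}
The first route of a nonempty chain $C(W)$ is not in $R$. So no route of $C(W)$ is in $R$, and $W$ is the deepest ancestor in $R$ of each of them. Hence the chains are disjoint from $R$ and from each other. We form the unions by attaching each chain below its route $W$, and no route is stored twice.

A route that is still active after stage $i$ has $2^i$ routes of its own in $S$, and $|S|\le n$. So at most $n/2^i$ routes are still active, and stage $i+1$ asks for at most $2n$ forecast terms. The initial test and stage 0 each ask for at most $n$. By Lemmas~\ref{lem:prune} and~\ref{lem:list}, a stage takes $O(n\log n)$ work and $O(\log^2 n)$ time. Every chain in the last line was built in some stage, so the last trie has $O(n\log n)$ nodes. This gives the stated cost. The detours in $R$ survive by Lemma~\ref{lem:prune}.

Now suppose that $D$ has $r\geq 1$ sidetracks after $W$ and that they form a prefix of $\phi(W)$. We have $r<n$, as $D$ is simple. By the choice of $W$, it is active at the start. In a stage with $2^i<r$, its chain consists of $2^i$ ancestors of $D$. These are detours, so they lie in $S$ and $W$ stays active. Thus $W$ is active in the first stage with $2^i\ge r$, and from then on $C(W)$ contains $D$. By Lemma~\ref{lem:prune}, $D$ survives the final pruning.
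\end{proof}

\subsection{Obtaining all detours}

\lemexcess*

\begin{proof}
We claim that at the start of phase $k$ of Algorithm~\ref{alg:detours}, each $R_x$ contains all detours from $x$ of depth at most $k$. For $k=1$ this follows from line~\ref{line:base} and Lemma~\ref{lem:relax}. Neither procedure removes a detour. So it suffices to show that phase $k$ adds each detour $D$ from $x$ of depth $L$, where $k<L\le 2k$.

Let $e_1,\dots,e_L$ be the sidetracks of $D$. Consider an execution of line~\ref{line:iter}, and let $D_i$ be the deepest ancestor of $D$ in $R_x$ just before it. Since $D_k$ is a detour, $i\ge k$. Suppose that $i<L$. Let $i'$ be the least miss of $D$ with $i'\ge i$, or $i'=L$ if there is none. Then $\phi(D_i)$ begins with the (possibly empty) sequence $e_{i+1},\dots,e_{i'}$. By Lemma~\ref{lem:follow}, the detour $D_{i'}$ is present after \textsc{Follow}. If $i'<L$, then by Lemma~\ref{lem:relax}, $D_{i'+1}$ is present after \textsc{Relax}.

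So each iteration either adds $D$ or moves its deepest known ancestor past a miss. By Lemma~\ref{lem:miss}, $2\lceil\log n\rceil+2$ iterations suffice, and the claim follows. A detour is simple and so has depth less than $n$. Hence the final tries contain all detours, and the output is an excess table.

Each source executes line~\ref{line:iter} $O(\log^2 n)$ times. By Lemmas~\ref{lem:relax} and~\ref{lem:follow}, one execution takes $O(m\log n+n\log^2 n)$ work and $O(\log^3 n)$ time. The $n$ sources run in parallel, for a total of $O(mn\log^3 n+n^2\log^4 n)$ work and $O(\log^5 n)$ time. These bounds also cover Theorem~\ref{thm:apsp} and the remaining lines.
\end{proof}

\section{An Oracle with $O(1)$ Query Time}
\label{sec:oracle}

It remains to evaluate the minimum in Lemma~\ref{lem:formula} in constant time. We use a two-dimensional form of the sparse table for range minima~\cite{BF00}, and then keep only the entries needed for a three-term query like that of~\cite{DTCR08}.

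\thmmain*

\begin{proof}
Compute an excess table $\Delta$ by Lemma~\ref{lem:excess}. For a pair $x\neq y$ with $y$ reachable from $x$, let $z_0=x,z_1,\dots,z_h=y$ be the vertices of $\pi(x,y)$. Let $I$ and $J$ be intervals of indices, with all of $I$ before all of $J$. The \emph{value} of the rectangle $I\times J$ is
\[
\min\{\Delta(z_r,z_{r'}) : r\in I,\ r'\in J\},
\]
and it is $\infty$ if the rectangle is empty. By Lemma~\ref{lem:formula}, if $f=(z_{s-1},z_s)$, then $d(x,y,f)-d(x,y)$ is the value of $[0,s-1]\times[s,h]$.

\medskip\noindent\emph{A temporary table.}
For $2^i+2^j\le h+1$, let $M[x,y,i,j]$ be the value of $[0,2^i-1]\times[h-2^j+1,h]$. We have $M[x,y,0,0]=\Delta(x,y)$. By~\ref{p:sub}, whenever the left side is defined,
\begin{align*}
M[x,y,i+1,j]&=\min\{M[x,y,i,j],\ M[z_{2^i},y,i,j]\},\\
M[x,y,i,j+1]&=\min\{M[x,y,i,j],\ M[x,z_{h-2^j},i,j]\}.
\end{align*}
The vertex $z_{2^i}$ is the $2^i$-th ancestor of $x$ in $\Tin_y$, and $z_{h-2^j}$ is the $2^j$-th ancestor of $y$ in $T_x$. Filling $M$ in order of $i+j$ takes $O(n^2\log^2 n)$ work and $O(\log n)$ time.

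Any nonempty interval is the union of two intervals whose size is the same power of two. So the value of any nonempty rectangle is the minimum of four entries of $M$. One processor finds them in $O(\log n)$ time by ancestor queries in $T_x$.

\medskip\noindent\emph{The stored tables.}
For each pair $x,y$ as above and each $i\geq 0$ with $2^i\le h$, we store the values of four rectangles:
\begin{align*}
A_i[x,y]&:\ [0,2^i-1]\times[2^i,h], & A'_i[x,y]&:\ [0,h-2^i]\times[h-2^i+1,h],\\
B_i[x,y]&:\ [0,2^i-1]\times[2^{i+1},h], & B'_i[x,y]&:\ [0,h-2^{i+1}]\times[h-2^i+1,h].
\end{align*}
We compute them from $M$ in $O(n^2\log^2 n)$ work and $O(\log n)$ time, and then discard $M$. We also keep all lengths $\ell(x,y)$, the trees $T_x$ and $\Tin_y$ with their ancestry tests and $2^i$-th ancestors, and a table of $\lfloor\log s\rfloor$ for $s\le n$. The total size is $O(n^2\log n)$ words.

\medskip\noindent\emph{The query.}
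Let $f=(a,b)$. If $y$ is not reachable from $x$, return $\infty$. The edge $f$ lies on $\pi(x,y)$ if and only if, in $T_x$, $a$ is the parent of $b$ and $b$ is an ancestor of $y$. If it does not, return $d(x,y)$.

Otherwise $f=(z_{s-1},z_s)$, where $s$ is the depth of $b$ in $T_x$. Put $i=\lfloor\log\min\{s,h+1-s\}\rfloor$. Let $x'=z_{s-2^i}$, which is the $2^i$-th ancestor of $b$ in $T_x$. Let $y'=z_{s-1+2^i}$, which is the $2^i$-th ancestor of $a$ in $\Tin_y$. If $s\le h+1-s$, return
\[
d(x,y)+\min\{A_i[x',y],\ A'_i[x,y'],\ B_i[x,y]\}.
\]
If $s>h+1-s$, return the same expression with $B'_i[x,y]$ in place of $B_i[x,y]$. This takes $O(1)$ time.

In the first case $2^i\le s<2^{i+1}$. In the indices of $\pi(x,y)$, the three terms are the values of
\[
[s-2^i,s-1]\times[s,h],\qquad [0,s-1]\times[s,s-1+2^i],\qquad [0,2^i-1]\times[2^{i+1},h].
\]
All three lie inside $[0,s-1]\times[s,h]$. A pair $(r,r')$ of this rectangle that is in neither of the first two has $r<s-2^i<2^i$ and $r'\ge s+2^i\ge 2^{i+1}$, so it is in the third. The answer is therefore $d(x,y,f)$. The second case is the mirror image of the first under $r\mapsto h-r$.

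\medskip\noindent\emph{Vertex failures.}
Replace each vertex $v$ by an edge $(v^-,v^+)$ of weight zero, and each edge $(u,v)$ by an edge $(u^+,v^-)$ of the same weight. The new graph has $2n$ vertices, $m+n$ edges and no negative cycle, so we can build its oracle within the same bounds. The distance from $x$ to $y$ in $G$ when $v$ fails equals the distance from $x^-$ to $y^+$ in the new graph when $(v^-,v^+)$ fails.
\end{proof}

\section{A PRAM Algorithm for 2-APSiSP}
\label{sec:apsisp}

\begin{definition}
Let $x\neq y$, with $y$ reachable from $x$. The \emph{second simple shortest path distance} $d_2(x,y)$ is the least weight of a simple $x$-$y$ path other than a given shortest one, or $\infty$ if there is no such path. The \emph{2-APSiSP} problem asks for $d_2(x,y)$ for all such pairs.
\end{definition}

The value $d_2(x,y)$ does not depend on which shortest path is given. The algorithms of~\cite{MR25} take either $\tilde{O}(mn)$ work and $\tilde{O}(n)$ time, or $\tilde{O}(n^3)$ work and $\tilde{O}(1)$ time. The second makes up to $n$ oracle queries for each pair, so a faster DSO construction alone would not lower its work. We use the excess table directly.

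\begin{theorem}
\label{thm:apsisp}
For a directed graph with real weights and no negative cycle, 2-APSiSP can be solved deterministically on the CREW PRAM in $O(mn\log^3 n+n^2\log^4 n)$ work and $O(\log^5 n)$ parallel time.
\end{theorem}
\begin{proof}
A simple $x$-$y$ path other than $\pi(x,y)$ omits some edge of $\pi(x,y)$, and each path $\pi_f(x,y)$ is simple. So $d_2(x,y)=\min_{f\in\pi(x,y)}d(x,y,f)$. By Lemma~\ref{lem:formula}, $d_2(x,y)-d(x,y)$ is the minimum of $\Delta(p,q)$ over all pairs with $p$ before $q$ on $\pi(x,y)$. Since $\Delta(q,q)=\infty$, we can write this as
\[
d_2(x,y)=d(x,y)+\min_{q\text{ on }\pi(x,y)}\Gamma(x,q),
\qquad\text{where}\quad
\Gamma(x,q)=\min_{p\text{ on }\pi(x,q)}\Delta(p,q).
\]
For fixed $q$, each value $\Gamma(x,q)$ is a minimum on the path from $x$ to the root of $\Tin_q$. For fixed $x$, each outer minimum is taken on the path from the root of $T_x$ to $y$. Given $\Delta$, both steps take $O(n^2\log n)$ work and $O(\log n)$ time, so the theorem follows from Lemma~\ref{lem:excess}.
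\end{proof}

\section{Conclusion and Open Problems}

For directed graphs with real weights and no negative cycle, we have shown that a single-failure DSO with constant query time, and all second simple shortest path distances, can be computed deterministically in $\tilde{O}(mn)$ work and $O(\log^5 n)$ parallel time. Together with the APSP algorithm of~\cite{Lif26}, this answers the three questions of~\cite{MR25}. We close with some further questions.

\begin{itemize}
\item Can the parallel time be lowered to the $O(\log^3 n)$ of Theorem~\ref{thm:apsp}, keeping $\tilde{O}(mn)$ work?
\item Can an oracle of size $O(n^2)$, as in~\cite{DZ17}, be built within our bounds?
\item Lemma~\ref{lem:share} uses the fact that one failed edge explains every non-canonical subpath of a detour. Is there a similar lemma for two or more failures?
\end{itemize}

\end{document}
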